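# A Short Proof of the Convergence Rate of Local Linear Modal Regression, with a Corrected Bias Term

Claude

*Autonomous unpublished manuscript*

**Abstract**

Almulhim, Alamari, Laksaci and Kaid estimate the conditional mode given a functional covariate by minimizing a difference quotient of local linear regression quantiles. We give a short proof of the almost complete convergence rate of this estimator under their assumptions. It rests on one pointwise inequality for the quantile loss and one application of Bernstein's inequality, with no Bahadur representation and no covering of the coefficient space. The rate needs a correction. If $f_n$ and $b_n$ are the two bandwidths and $b$ is the Hölder exponent, the published bias term $f_n^{b/2}$ must be replaced by $(f_n^b/b_n)^{1/2}$, and a counterexample shows that the published statement is false in general. We also prove the rate exactly as published under either of two additional conditions: a relation between the bandwidths, or Hölder continuity of the conditional density in the covariate.

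**Keywords:** functional data; conditional mode; local linear quantile regression; almost complete convergence; small ball probability

**MSC:** 62G08; 62G20; 62G35; 62R10

## 1. Introduction

The derivative of a quantile function is the reciprocal of the density at that quantile, so a mode can be located by minimizing an estimate of this derivative. Ref. [1] developed this idea for linear quantile regression. In nonparametric functional statistics, for which [2] is the standard reference, a local constant version was studied by [3]. Local linear fitting with a functional regressor was considered by [4] for the mean and by [5] for $L^1$ quantiles. Almulhim, Alamari, Laksaci and Kaid [6] combined the two approaches, and their main theorem gives an almost complete convergence rate for the resulting mode estimator.

The difficult step is to control the fitted quantile uniformly in its level. A local constant fit is the inverse of a weighted empirical distribution function, but a local linear fit is not. Ref. [6] therefore works through a Bahadur representation, linearizing the score uniformly in the intercept, the slope and the level. For vector covariates, uniform representations of this kind are due to [7,8]. The convexity method of [9] is shorter at a fixed level, but it also approximates the criterion uniformly on a ball of coefficients.

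We show that no such approximation is needed. A deterministic lemma confines the fitted line as soon as five weighted sums, computed at two fixed thresholds, are near their target values. These sums do not involve the unknown coefficients, so Bernstein's inequality applies to them directly.

The lemma draws on known ideas. Its starting inequality is a lower bound for the remainder in Knight's identity [10], although we verify it directly. Separating the observations with small residuals from the others is familiar in robust regression: see [11] for the $L^1$ loss, and [12,13], where the Gram matrix of these observations supplies the curvature of the Huber loss. Here we apply that separation to a band whose width is of the order of the desired error. The passage from quantiles to the mode is the usual Taylor argument, as in [6].

Theorem 1 of [6] cannot be proved exactly as printed, because it is false. Its proof divides the quantile error by the differencing bandwidth $b_n$, and this factor is missing from the bias term of the statement. Under the original assumptions we prove the theorem with the factor restored. We then prove the printed rate under either a bandwidth condition or a Hölder condition on the conditional density, and show that it can fail when neither is imposed.

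Section 2 recalls the estimator. Section 3 contains the assumptions and the main theorem, and Section 4 compares the argument with earlier ones. The counterexample is in Section 5. The intermediate results are proved in Appendix A.

## 2. The Model and the Local Linear Mode Estimator

Let $(F_i,R_i)$, $1\le i\le n$, be independent copies of $(F,R)$, where $F$ lies in a semi-metric space $(\mathcal H,m)$ and $R$ is real. Fix $x\in\mathcal H$ and a neighborhood $\mathcal N$ of $x$. As in [6], the conditional distribution function $D(\cdot|x)$ of $R$ given $F=x$ is strictly increasing, with continuous density $d(\cdot|x)$. Write $Q$ for its inverse, so that $Q'(q)=1/d(Q(q)|x)$. For a compact interval of levels $T\subset(0,1)$, the conditional mode on $Q(T)$ is

$$
MR(x)=Q(q_{MR}),\qquad q_{MR}=\arg\min_{q\in T}Q'(q).
$$

Let $K$ be a kernel, let $f_n,b_n>0$ be bandwidths, and put $U_i=m(F_i,x)/f_n$. With the quantile loss $L_q(v)=v(q-\mathbf 1_{\{v<0\}})$, the estimator $\widehat Q(q)$ is the intercept $A$ of a minimizer of

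$$
\sum_{i=1}^nK(U_i)\,L_q(R_i-A-BU_i),\qquad (A,B)\in\mathbb R^2. \tag{1}
$$

We have rescaled the slope by $f_n$, which does not affect the intercept. The estimator of [6] is

$$
\widehat{MR}(x)=\widehat Q(\hat q),\qquad \hat q\in\arg\min_{q\in T}\widehat Q'(q),\qquad 
\widehat Q'(q)=\frac{\widehat Q(q+b_n)-\widehat Q(q-b_n)}{2b_n}.
$$

All our bounds hold for every choice of the minimizers.

## 3. Main Results

The letter $C$ denotes a positive constant that may change from line to line. We write $X_n=O_{a.co.}(v_n)$ if $\sum_n\mathbb P(|X_n|>Cv_n)<\infty$ for some $C$. Put

$$
\alpha(f)=\mathbb P(m(F,x)\le f),\qquad \lambda_n=\Big(\frac{\log n}{n\alpha(f_n)}\Big)^{1/2}.
$$

The assumptions are as follows.

**(B1)** $\alpha(f)>0$ for $f>0$, and $\alpha(tf_n)/\alpha(f_n)$ has a limit $\beta(t)$ for each $t\in(-1,1)$.

**(B2)** $Q$ is of class $C^3$ on $T$, and for some $b>0$,
$$
|D(t|x_1)-D(t|x_2)|\le C\,m(x_1,x_2)^b\qquad(t\in\mathbb R,\ x_1,x_2\in\mathcal N).
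$$

**(B3)** $K$ is nonnegative, vanishes outside $[-1,1]$, and is differentiable on $[-1,1]$ with integrable derivative. The matrix
$$
\begin{pmatrix}\gamma_0&\gamma_1\\ \gamma_1&\gamma_2\end{pmatrix},\qquad \gamma_j=K(1)-\int_{-1}^1(t^jK(t))'\beta(t)\,dt,
$$
is positive definite.

**(B4)** $f_n\to0$, $b_n\to0$ and $\log n/(nb_n\alpha(f_n))\to0$.

These are the conditions of [6], with the tacit requirements (vanishing bandwidths, existence of the integrals) written out. Ref. [6] states (B1) through a two-argument small ball function that it does not define. We take $\beta$ to be the limiting distribution function. This is the reading that makes the matrix in (B3) the limiting design matrix, which is how it is used there.

**Theorem 1.** *Assume (B1)–(B4) and $\mu:=\inf_{q\in(0,1)}Q'''(q)>0$.*

*(i) We have*
$$
\widehat{MR}(x)-MR(x)=O_{a.co.}\left(\Big(\frac{f_n^b}{b_n}\Big)^{1/2}+b_n^{1/2}+\Big(\frac{\log n}{nb_n^2\alpha(f_n)}\Big)^{1/4}\right). \tag{2}
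$$

*(ii) The rate printed in [6], namely*
$$
\widehat{MR}(x)-MR(x)=O_{a.co.}\left(f_n^{b/2}+b_n^{1/2}+\Big(\frac{\log n}{nb_n^2\alpha(f_n)}\Big)^{1/4}\right), \tag{3}
$$
*holds under either of the following additional conditions:*

*(a) $f_n^b=O(b_n^2+\lambda_n)$;*

*(b) the conditional densities exist on $\mathcal N$, and $|d(t|x_1)-d(t|x)|\le C\,m(x_1,x)^b$ for all $t\in\mathbb R$ and $x_1\in\mathcal N$.*

**Proof of Theorem 1.** Let $\Delta_n=\sup_T|\widehat Q'-Q'|$. Since $q_{MR}$ minimizes $Q'$ on $T$, we have $Q''(q_{MR})(\hat q-q_{MR})\ge0$, also when $q_{MR}$ is an endpoint. Taylor's formula and the inequality $\widehat Q'(\hat q)\le\widehat Q'(q_{MR})$ give

$$
\frac\mu2(\hat q-q_{MR})^2\le Q'(\hat q)-Q'(q_{MR})\le2\Delta_n.
$$

As $Q$ is Lipschitz on $T$,

$$
|\widehat{MR}(x)-MR(x)|\le\sup_T|\widehat Q-Q|+C\Delta_n^{1/2}. \tag{4}
$$

Let $J\subset(0,1)$ be a compact interval containing $T$ in its interior. For large $n$, the mean value theorem gives

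$$
\Delta_n\le b_n^{-1}\sup_J|\widehat Q-Q|+b_n\sup_J|Q''|. \tag{5}
$$

The last term of (2) equals $(\lambda_n/b_n)^{1/2}$, so (2) follows from (4), (5) and Proposition 1 below. Under (a), the first term of (2) is absorbed by the other two, which gives (3). Under (b), we obtain (3) by using Proposition 2 in place of (5). $\square$

**Proposition 1.** *Assume (B1)–(B4) and $\mu>0$. For every compact interval $J\subset(0,1)$,*
$$
\sup_J|\widehat Q-Q|=O_{a.co.}(\rho_n),\qquad\text{where }\rho_n=f_n^b+\lambda_n.
$$

**Proposition 2.** *If condition (b) also holds, then*
$$
\sup_T|\widehat Q'-Q'|=O_{a.co.}(f_n^b+b_n+\lambda_n/b_n).
$$

Both propositions come from the following deterministic lemma. By (B3), we can fix $\kappa>0$ such that

$$
\gamma_0A^2+2\gamma_1AB+\gamma_2B^2\ge\kappa(|A|+|B|)^2\qquad(A,B\in\mathbb R). \tag{6}
$$

For a measure $P$ on $[-1,1]\times\mathbb R$, with coordinates $(u,r)$, we write $P[g]=\int g\,dP$.

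**Lemma 1.** *Let $P$ be a finite measure on $[-1,1]\times\mathbb R$, and let $q\in(0,1)$, $\varepsilon>0$ and $y<y'$. Put $I=\mathbf 1_{\{r\le y\}}$ and $I'=\mathbf 1_{\{r\le y'\}}$, and suppose that*

$$
\begin{aligned}
\big|P[u^j(I+I'-2q)]\big|&\le\kappa\varepsilon/4&&(j=0,1),\\
\big|P[u^j(I'-I)]-\varepsilon\gamma_j\big|&\le\kappa\varepsilon/4&&(j=0,1,2).
\end{aligned} \tag{7}
$$

*Then $\Phi(A,B)=P[L_q(r-A-Bu)-L_q(r)]$ attains its minimum, and every minimizer satisfies*

$$
|A-y|+|B|\le(1+4\gamma_0/\kappa)(y'-y).
$$

## 4. On the Scope of the Argument

- **Comparison with existing proofs**

  The proof in [6] uses a localization lemma, a bound for the score, a linearization obtained by covering a disc of coefficients, and a further covering in the coefficients and the level together (Lemmas 1 and A1–A3 there). Ref. [7] uses a maximal inequality under bracketing entropy. In our proof, a single pointwise inequality treats all lines at once, however far they are from the truth. No preliminary localization or expansion is needed, and the only discretization is the rounding of $q$ to a multiple of $1/n$. In exchange, we obtain rates only, whereas a Bahadur representation also leads to limit distributions.

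- **On the bias term**

  Inequality (5) also appears in the proof in [6]. Combined with the quantile rate stated there, it yields (2) rather than (3). Part (i) is therefore the full conclusion to which that argument leads, under the same assumptions.

- **On the two additional conditions**

  Condition (a) holds, whatever $b_n$ is, when $f_n$ balances the two terms of $\rho_n$ or is smaller. Condition (b) extends the Hölder condition in (B2) to the density and places no further restriction on the bandwidths. Proposition 2 is used only in this second case.

## 5. A Counterexample to the Uncorrected Rate

**Proposition 3.** *There are a model, a kernel and bandwidths satisfying (B1)–(B4) and $\mu>0$ for which (3) fails, even in probability.*

**Proof of Proposition 3.** Take $\mathcal H=[0,1]$ with the usual distance, $x=0$, $T=[1/4,3/4]$, and

$$
\mathbb P(F\le z)=z^{10},\qquad K(u)=(1-u^2)_+^2,\qquad f_n=b_n=n^{-1/15}.
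$$

Then (B1) holds with $\beta(t)=t_+^{10}$, and (B3) holds because $\gamma_j=10\int_0^1t^{j+9}K(t)\,dt$. Since $\lambda_n^2=f_n^5\log n$, (B4) holds and $\lambda_n=o(f_n^2)$.

For $k\ge3$, put

$$
h_k=2^{-2^k},\qquad\tau_k=h_k^{2/5},\qquad
\chi_k(z)=\big(\tau_k^3-\operatorname{dist}(z,[2\tau_k^3,h_k])\big)_+ .
$$

The functions $\chi_k$ are 1-Lipschitz, and their supports lie in the disjoint intervals $[h_k^{6/5},2h_k]$. Let $R=Q(V|F)$, where $V$ is uniform on $(0,1)$ and independent of $F$, and

$$
Q(q|z)=\log\frac q{1-q}+\sum_{k\ge3}\chi_k(z)\cos\frac{q-1/2}{\tau_k}.
$$

The logarithmic term has first derivative at least $4$ and third derivative at least $32$. As $\chi_k\le\tau_k^3$, it follows that $\partial_qQ(q|z)\ge3$ and $\partial_q^3Q(q|z)\ge31$ everywhere. Moreover, $Q(q|z)$ is 1-Lipschitz in $z$, so $|D(t|z)-D(t|z')|\le|z-z'|/3$. Thus $\mu>0$, and (B2) holds with $b=1$. We have $MR(0)=0$, and (3) would give $\widehat{MR}(0)=O_{a.co.}(f_n^{1/2})$.

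Consider the sample sizes $n=h_k^{-15}$, for which $f_n=h_k$. For every $z\in[2\tau_k^3,h_k]$, the conditional quantile function equals

$$
Q_k(q)=\log\frac q{1-q}+\tau_k^3\cos\frac{q-1/2}{\tau_k}.
$$

The rest of the kernel window has relative probability $(2\tau_k^3/h_k)^{10}=2^{10}h_k^2$. Hence the bias bound (A2) of Appendix A holds with $Q_k$ in place of $Q$ and $h_k^2$ in place of $f_n^b$.

The proofs of Proposition 1 and Theorem 1(i) connect $Q$ with the data only through (A2). Their constants otherwise depend on $Q$ only through a lower bound for $Q'''$ and bounds for $Q'$ and $Q''$ on compact intervals. For $Q_k$ these bounds are uniform in $k$. So, if $q_k$ minimizes $Q_k'$ on $T$, then with probability tending to one,

$$
|\widehat{MR}(0)-Q_k(q_k)|\le C\Big(\frac{h_k^2+\lambda_n}{h_k}+h_k\Big)^{1/2}\le Ch_k^{1/2}.
$$

Now $Q_k''(1/2)=-\tau_k$ and $0<Q_k'''\le134$ on $T$, so $q_k\ge1/2+\tau_k/134$. Since $Q_k(1/2)>0$ and $Q_k'\ge3$, we get $Q_k(q_k)\ge\tau_k/45$. Therefore, along these sample sizes and with probability tending to one,

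$$
f_n^{-1/2}\big(\widehat{MR}(0)-MR(0)\big)\ge h_k^{-1/10}/45-C.
$$

The right side tends to infinity. $\square$

## Appendix A. Proofs of Intermediate Results

**Proof of Lemma 1.** The function $\Phi$ is finite and continuous, because $L_q$ is Lipschitz. It suffices to prove the bound whenever $\Phi(A,B)\le\Phi(y,0)$, since this sublevel set is then compact. Put

$$
\ell=A-y+Bu,\qquad s=|A-y|+|B|,\qquad w=y'-y,
$$

and assume $s>0$. For all $(u,r)$,

$$
(y+\ell-r)_+-(y-r)_+\ge\ell I+(\ell_+-w)(I'-I).
$$

Indeed, the left side is at least $\ell$ if $r\le y$, at least $\ell_+-w$ if $y<r\le y'$, and at least $0$ if $r>y'$.

We have $L_q(r-z)=(z-r)_+-q(z-r)$. Also $2\ell_+=\ell+|\ell|\ge\ell+\ell^2/s$, because $|\ell|\le s$. Hence

$$
2\big\{L_q(r-y-\ell)-L_q(r-y)\big\}\ge\ell\,(I+I'-2q)+\Big(\frac{\ell^2}s-2w\Big)(I'-I).
$$

As polynomials in $u$, both $\ell$ and $\ell^2/s$ have coefficients whose absolute values sum to $s$. Integrating against $P$ and using (6) and (7), we obtain

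$$
0\ge-\frac{\kappa\varepsilon s}4+\Big(\kappa\varepsilon s-\frac{\kappa\varepsilon s}4\Big)-2w\varepsilon\Big(\gamma_0+\frac\kappa4\Big).
$$

This is $s\le(1+4\gamma_0/\kappa)w$. $\square$

We apply the lemma to the weighted empirical measure and to its mean,

$$
P_n[g]=\frac1{n\alpha(f_n)}\sum_{i=1}^nK(U_i)g(U_i,R_i),\qquad\bar P_n[g]=\mathbb E\,P_n[g].
$$

For $P=P_n$, the minimizers of $\Phi$ are those of (1). For $|u|\le1$ we have $u^jK(u)=K(1)-\int_{-1}^1(t^jK(t))'\mathbf 1_{\{u\le t\}}dt$. Thus (B1) and dominated convergence give

$$
\gamma_{j,n}:=\bar P_n[u^j]\longrightarrow\gamma_j\qquad(j=0,1,2). \tag{A1}
$$

Conditioning on $F$ and using (B2), we also have, for large $n$,

$$
\big|\bar P_n[u^j(\mathbf 1_{\{r\le Q(p)\}}-p)]\big|\le Cf_n^b\qquad(0<p<1,\ j=0,1,2). \tag{A2}
$$

**Lemma A1.** *Assume (B1), (B3) and (B4). If $\mathcal G_n$ is a nonrandom family of $O(n)$ measurable functions with $|g|\le2$, then*
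$$
\sum_n\mathbb P\Big(\max_{g\in\mathcal G_n}|P_n[g]-\bar P_n[g]|>6\|K\|_\infty\lambda_n\Big)<\infty.
$$

**Proof of Lemma A1.** Bernstein's inequality [14] states that independent centered variables with $|\xi_i|\le h$ and $\sum_i\mathbb E\xi_i^2\le v$ satisfy

$$
\mathbb P\Big(\Big|\sum_i\xi_i\Big|>z\Big)\le2\exp\Big(-\frac{z^2}{2v+2hz/3}\Big).
$$

Put $c=2\|K\|_\infty$. Apply the inequality to the centered versions of $K(U_i)g(U_i,R_i)$, with $h=2c$, $v=c^2n\alpha(f_n)$ and $z=3cn\alpha(f_n)\lambda_n$. The bound is $2\exp(-9\log n/(2+4\lambda_n))$. This is at most $2n^{-3}$ for large $n$, since $\lambda_n\to0$ by (B4). A union bound over $\mathcal G_n$ completes the proof. $\square$

**Proof of Proposition 1.** Let $\varepsilon=M\rho_n$, where the constant $M$ is chosen below. For $q\in J$, put

$$
p=\lfloor nq\rfloor/n,\qquad y=Q(p-\varepsilon/2),\qquad y'=Q(p+\varepsilon/2).
$$

For large $n$, all these levels lie in a fixed compact subinterval of $(0,1)$. With $I,I'$ as in Lemma 1, (A2) gives, for $j=0,1,2$,

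$$
\big|\bar P_n[u^j(I+I'-2p)]\big|\le Cf_n^b,\qquad
\big|\bar P_n[u^j(I'-I)]-\varepsilon\gamma_{j,n}\big|\le Cf_n^b.
$$

To reach (7), we make three replacements.

1. Only $O(n)$ functions occur as $q$ varies. By Lemma A1, replacing $\bar P_n$ by $P_n$ costs at most $6\|K\|_\infty\lambda_n$, outside events of summable probability.
2. Replacing $2p$ by $2q$ costs at most $2P_n[1]/n\le2\|K\|_\infty/(n\alpha(f_n))=o(\lambda_n)$.
3. By (A1), replacing $\gamma_{j,n}$ by $\gamma_j$ costs $o(\varepsilon)$.

Outside the exceptional events, the left sides of (7) for $P=P_n$ are therefore at most $C_0\rho_n+o(\varepsilon)$ for all $q\in J$, with $C_0$ independent of $M$. Take $M=8C_0/\kappa$. Then (7) holds for large $n$. Since $Q$ is locally Lipschitz, Lemma 1 gives

$$
|\widehat Q(q)-Q(q)|\le C(y'-y)+|y-Q(q)|\le C(\varepsilon+1/n)\le C\rho_n
$$

for all $q\in J$. $\square$

This completes the proof of parts (i) and (ii)(a) of Theorem 1. For part (ii)(b), we repeat the argument after subtracting the population fit, a centering also used in [7]. Its bias then cancels in the difference quotient.

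**Proof of Proposition 2.** For $q\in T$, let $p=\lfloor nq\rfloor/n$. All estimates below are uniform in $q$. The preceding proof applies to $\bar P_n$ as well, with no exceptional event. It shows that the criterion $\Phi$ for $\bar P_n$ at level $p$ has a nonrandom minimizing line $\ell_p(u)=A_p+B_pu$, with

$$
|A_p-Q(p)|+|B_p|\le C\rho_n.
$$

Put $\psi_\delta=\mathbf 1_{\{r-\ell_p(u)\le\delta Q'(p)\}}$. The conditional laws have no atoms, so this criterion is differentiable, and its first-order conditions are

$$
\bar P_n[u^j(\psi_0-p)]=0\qquad(j=0,1). \tag{A3}
$$

The density $d(\cdot|x)=1/Q'(D(\cdot|x))$ is Lipschitz on a neighborhood of $Q(T)$. By (b), for small $\delta$ and $m(x_1,x)\le f_n$, we therefore have $d(t|x_1)=1/Q'(p)+O(\rho_n+|\delta|)$ for all $t$ between $\ell_p(u)$ and $\ell_p(u)+\delta Q'(p)$. Integration gives

$$
\bar P_n[u^j(\psi_\delta-\psi_0)]=\delta\gamma_{j,n}+O\big(|\delta|(\rho_n+|\delta|)\big)\qquad(j=0,1,2). \tag{A4}
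$$

Now let $\eta_n=\lambda_n+b_n(\rho_n+b_n)$ and $\varepsilon=M\eta_n$. For $\sigma=\pm1$, take $I=\psi_{\sigma b_n-\varepsilon/2}$ and $I'=\psi_{\sigma b_n+\varepsilon/2}$. By (A3) and (A4), the quantities

$$
\bar P_n\big[u^j\big(I+I'-2(p+\sigma b_n)\big)\big]\quad(j=0,1),\qquad
\bar P_n[u^j(I'-I)]-\varepsilon\gamma_{j,n}\quad(j=0,1,2)
$$

are at most $C\eta_n+o(\varepsilon)$ in absolute value, with $C$ independent of $M$.

Make the same three replacements as before, and choose $M$ large. Outside events of summable probability, (7) then holds at level $q+\sigma b_n$ for the image of $P_n$ under $(u,r)\mapsto(u,r-\ell_p(u))$, with

$$
y=(\sigma b_n-\varepsilon/2)Q'(p),\qquad y'=y+\varepsilon Q'(p).
$$

This change of variable subtracts $(A_p,B_p)$ from the minimizers of (1). Lemma 1 thus yields

$$
\widehat Q(q+\sigma b_n)=A_p+\sigma b_nQ'(p)+O(\eta_n)\qquad(\sigma=\pm1).
$$

Subtracting the two relations removes $A_p$ and leaves

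$$
\widehat Q'(q)-Q'(q)=O(\eta_n/b_n+1/n)=O(f_n^b+b_n+\lambda_n/b_n).\qquad\square
$$
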